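# Order-Preserving Real-Analytic Self-Dual Smoothing of Convex and Saddle Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every real Hilbert space, separable or not, we construct a smoothing of proper lower semicontinuous convex functions that commutes with conjugation, preserves order, and has real-analytic values. The smoothed functions are strongly convex with Lipschitz gradient. They stay within any prescribed uniform distance of Goebel's self-dual smoothing, with an arbitrarily small loss in his constants. Mosco convergence of the data gives pointwise convergence of directional derivatives of all orders. The operator depends on an orthonormal basis; in infinite dimensions neither the loss in the constants nor the loss of orthogonal invariance can be avoided. The smoothing extends to proper closed saddle functions, where it commutes with partial and saddle conjugacy.

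*Keywords:* Convex functions, real-analytic approximation, self-duality, proximal average, saddle functions

*Mathematics Subject Classification:* 52A41, 49N15, 46T20, 41A30, 90C25

## 1. Introduction

Let $f$ be a proper, lower semicontinuous (lsc), convex function on a Hilbert space, with Moreau envelope $e_\lambda f$. Goebel [11] proved that

$$s_\lambda f=(1-\lambda^2)e_\lambda f+\tfrac{\lambda}{2}\|\cdot\|^2,\qquad 0<\lambda<1,$$

satisfies $(s_\lambda f)^*=s_\lambda(f^*)$, and extended this to saddle functions. Bauschke, Moffat and Wang [4] derived the identity from the proximal average and found a second self-dual smoothing. Related constructions for saddle functions and monotone operators are in [12, 19]. The smoothings of [4, 11] stop at a Lipschitz gradient: already for $f(x)=|x|$ on the line, the second derivative jumps.

Higher regularity has been studied apart from duality. Convex functions on $\mathbb R^n$ are uniform limits of real-analytic convex functions, by Azagra [2]. On a separable Hilbert space, Deville, Fonf and Hájek [7, 8] obtained such approximation on bounded sets, for convex functions bounded on bounded sets. Recently Z. Wang [20] proved analytic approximation theorems for continuous and $C^1$ maps on arbitrary Hilbert spaces, without a convexity constraint. These are density theorems. They do not assert that the approximant depends on the function in an order-preserving or continuous way, as $s_\lambda f$ does.

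We show that analyticity is compatible with these features of $s_\lambda$ on every Hilbert space. Given $0<\mu<\lambda<1$, $\varepsilon>0$ and an orthonormal basis, we construct an order-preserving, Mosco continuous operator $\sigma$ with real-analytic values such that

$$(\sigma f)^*=\sigma(f^*),\qquad \mu\,\mathrm{Id}\le\nabla^2\sigma f\le\mu^{-1}\mathrm{Id},\qquad |\sigma f-s_\lambda f|\le\varepsilon .$$

The inequalities hold on the whole space and for all proper lsc convex $f$. Most of the work goes into an analytic approximation that respects order and convergence. A proximal average then makes it self-dual. Unlike $s_\lambda$, the operator $\sigma$ is defined implicitly, and we make no claim about computing it.

## 2. The case of convex functions

### 2.1. Preliminaries

Fix an orthonormal basis $(e_i)_{i\in I}$ of the real Hilbert space $X$, so that $X=\ell_2(I)$. Let $j=\frac12\|\cdot\|^2$, let $\Gamma(X)$ be the set of proper lsc convex functions, and let $\iota_W$ be the indicator of a set $W$. For $0\le a\le b$, let $\mathcal C[a,b]$ consist of the continuous $g$ for which $g-aj$ and $bj-g$ are convex. Such functions have $b$-Lipschitz gradients. For $a>0$, conjugation maps $\mathcal C[a,b]$ onto $\mathcal C[1/b,1/a]$, and it maps any $a$-strongly convex member of $\Gamma(X)$ into $\mathcal C[0,1/a]$. Put $\mathcal C_\lambda=\mathcal C[\lambda,1/\lambda]$. By [11, Theorem 2.2 and Lemma 2.3],

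$$s_\lambda f\in\mathcal C_\lambda,\qquad (s_\lambda f)^*=s_\lambda(f^*)\qquad(f\in\Gamma(X)).\tag{1}$$

A map $T$ between classes of functions is *topical* if $g_1\le g_2+c$ implies $Tg_1\le Tg_2+c$ for all $c\in\mathbb R$. It is *symmetric* if $T(g\circ U)=(Tg)\circ U$ for all signed permutations $U$ of the basis.

We extend $\langle\cdot,\cdot\rangle$ bilinearly to $X_{\mathbb C}=\ell_2(I;\mathbb C)$ and put $j(z)=\frac12\langle z,z\rangle$. A function on $X$ is *analytic* if it extends holomorphically near each point, and *entire* if it extends holomorphically to $X_{\mathbb C}$. A sum of entire functions whose moduli have a locally bounded sum is entire and can be differentiated termwise. A sequence is *equi-analytic* if each point of $X$ has a complex neighborhood on which all but finitely many terms have holomorphic extensions with a common bound. See [13] for background.

Write $w_k\Rightarrow w$ if $w_k(x)\to w(x)$ and $\|\nabla w_k(x)-\nabla w(x)\|\to0$ for every $x$. For convex functions this implies Mosco convergence, by the gradient inequality. Mosco convergence $f_k\to f$ in $\Gamma(X)$ implies Mosco convergence of the conjugates and $e_\lambda f_k\Rightarrow e_\lambda f$ [1, Theorems 3.18 and 3.26]. We also use the following fact.

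**(C)** *If $w$ is analytic and strongly convex, then $w^*$ is analytic. If $w_k\Rightarrow w$ and the $w_k$ are strongly convex with a common constant, then $w_k^*\Rightarrow w^*$. If these $w_k$ are also equi-analytic, so are the $w_k^*$.*

The first assertion is the inverse function theorem for $\nabla w$. For the second, let $x=\nabla w^*(q)$. Then $q_k=\nabla w_k(x)\to q$ and $\nabla w_k^*(q_k)=x$, and the maps $\nabla w_k^*$ are equi-Lipschitz. Convergence of values follows from Fenchel's equality. The third holds because the radii in the holomorphic inverse function theorem depend only on a bound for the map on a ball and a bound for the inverse derivative.

Finally, set

$$\Lambda(m,\delta)=\{p\in X:\ \|p\|\le m,\ p_i\in\delta\mathbb Z\text{ for all }i\}.$$

The number $\#p$ of nonzero coordinates of such a $p$ is at most $m^2/\delta^2$. The number of such $p$ with a given support is bounded in terms of $m,\delta$. Let $[x]_\delta$ be obtained by rounding each coordinate of $x$ toward zero to a multiple of $\delta$. Then $\|[x]_\delta\|\le\|x\|$, $\|x-[x]_\delta\|_\infty\le\delta$, and $[x]_\delta\to x$ as $\delta\searrow0$.

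### 2.2. Smoothing of convex functions

The definition of the smoothing rests on the following result, proved in Section 2.4.

**Proposition 2.1.** *Let $0<a\le b$ and $\varepsilon>0$. There is a topical, symmetric map $R$ on $\mathcal C[a,b]$ such that each $Rg$ is convex and analytic, and $g\le Rg\le g+\varepsilon$. If $g_k\Rightarrow g$ in $\mathcal C[a,b]$, then $Rg_k\Rightarrow Rg$ and the $Rg_k$ are equi-analytic.*

Fix $0<\mu<\lambda<1$ and $\varepsilon>0$, and put $\hat\mu=(\mu^{-1}-\mu)^{-1}$. For $g\in\mathcal C_\lambda$, the function $\hat g=(g-\mu j)^*-\hat\mu j$ belongs to $\mathcal C[a,b]$, where

$$a=(\lambda^{-1}-\mu)^{-1}-\hat\mu>0,\qquad b=(\lambda-\mu)^{-1}-\hat\mu .$$

With the corresponding $R$, let

$$Ag=(R\hat g+\hat\mu j)^*+\mu j.$$

Recall the proximal average [3]:

$$P(g_1,g_2)=\left(\tfrac12(g_1+j)^*+\tfrac12(g_2+j)^*\right)^*-j .$$

**Definition 2.2.** For $f\in\Gamma(X)$, let

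$$\sigma f=P\big(As_\lambda f,\ (As_\lambda (f^*))^*\big).$$

**Theorem 2.3.** *Let $X$ be any real Hilbert space with a fixed orthonormal basis, and let $0<\mu<\lambda<1$ and $\varepsilon>0$. For functions in $\Gamma(X)$, the following hold.*

*(a) $(\sigma f)^*=\sigma(f^*)$.*

*(b) $\sigma f$ is analytic, and $\mu\,\mathrm{Id}\le\nabla^2\sigma f\le\mu^{-1}\mathrm{Id}$ on $X$.*

*(c) $|\sigma f-s_\lambda f|\le\varepsilon$ and $\|\nabla\sigma f-\nabla s_\lambda f\|\le2\sqrt{\varepsilon/\lambda}$ on $X$.*

*(d) If $f_1\le f_2+c$ with $c\in\mathbb R$, then $\sigma f_1\le\sigma f_2+(1-\lambda^2)c$.*

*(e) $\sigma$ is symmetric.*

*(f) If $f_k\to f$ in the Mosco sense, then $\sigma f_k\Rightarrow\sigma f$, and for all $n\ge1$ and $x,h\in X$,*

$$D^n\sigma f_k(x)(h,\dots,h)\to D^n\sigma f(x)(h,\dots,h).$$

**Proof.** The function $R\hat g+\hat\mu j$ is analytic and $\hat\mu$-strongly convex, and $\mu+1/\hat\mu=1/\mu$. So $Ag$ is an analytic member of $\mathcal C_\mu$, by (C). Since $g=(\hat g+\hat\mu j)^*+\mu j$, we have $g-\varepsilon\le Ag\le g$. The map $A$ is topical, because conjugation occurs twice in it. Hence $g\mapsto(A(g^*))^*$ is also topical, with analytic values in $\mathcal C_\mu$ that lie between $g$ and $g+\varepsilon$. By (1),

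$$\sigma f=P\big(Ag,(A(g^*))^*\big),\qquad g=s_\lambda f.$$

The map $g\mapsto(g+j)^*$ is an order-reversing bijection of $\mathcal C_\mu$ onto the convex set $\mathcal C[\mu/(1+\mu),1/(1+\mu)]$. By (C), it preserves analyticity in both directions. So $P$ preserves $\mathcal C_\mu$, analyticity and order. Also $P(g,g)=g$ and $P(g_1+c,g_2+c)=P(g_1,g_2)+c$. This gives (b), (d) and the first bound in (c). For $w=\sigma f-s_\lambda f$ we have

$$2\varepsilon\ge w(x+h)-w(x)\ge\langle\nabla w(x),h\rangle-\|h\|^2/(2\lambda),$$

and $h=\lambda\nabla w(x)$ gives the second bound.

Moreau's identity $(g+j)^*+(g^*+j)^*=j$ yields $P(g_1,g_2)^*=P(g_1^*,g_2^*)$. Therefore

$$(\sigma f)^*=P\big((As_\lambda f)^*,As_\lambda(f^*)\big)=\sigma(f^*),$$

which is (a). Every operation used is symmetric, so (e) holds.

In (f) we have $s_\lambda f_k\Rightarrow s_\lambda f$. Each subsequent conjugation is applied to functions that are strongly convex with a common constant. By Proposition 2.1 and (C), $\sigma f_k\Rightarrow\sigma f$ and the $\sigma f_k$ are equi-analytic. Vitali's theorem on the line $x+\mathbb Ch$ completes the proof. □

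**Corollary 2.4.** *Let $f\in\Gamma(X)$ and $\lambda\searrow0$, with any $\mu\in(0,\lambda)$ and with $\varepsilon=o(\lambda)$. Then $\sigma f\to f$ pointwise and in the Mosco sense. If $f$ has minimizers, the minimizer of $\sigma f$ converges to the one of least norm.*

**Proof.** These statements hold for $s_\lambda f$ by [11, Lemma 2.3], and Theorem 2.3(c) transfers them. For the last one, note that the minimizers of $\sigma f$ and $s_\lambda f$ are $\nabla\sigma(f^*)(0)$ and $\nabla s_\lambda(f^*)(0)$. □

### 2.3. Two families of entire functions

A finite maximum of affine functions can be smoothed by taking the logarithm of a sum of exponentials. The first lemma is a substitute for slopes in $\Lambda(m,\delta)$, where that sum may diverge. Favoring slopes with small support is a device familiar from smooth renorming of $c_0(I)$; see [5].

**Lemma 2.5.** *Let $m\ge1$ and $\delta,\eta\in(0,1]$. For every sufficiently large $N$ there is a topical, symmetric map $u\mapsto V$, from convex $m$-Lipschitz functions on $X$ to convex functions, such that $E=e^{NV}$ is entire and:*

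*(a) $\log|E(z)|\le N\big(u(x)+\eta+\eta\|x\|^2\big)$ if $x=\operatorname{Re}z$ and $\|\operatorname{Im}z\|\le1$;*

*(b) $V(x)\ge\langle p,x\rangle-u^*(p)-\eta$ for all $x\in X$ and $p\in\Lambda(m,\delta)$;*

*(c) if $u_k\to u$ in the Mosco sense, then $V_k\Rightarrow V$.*

**Proof.** All constants below depend only on $m,\delta,\eta$, and $C$ may change from line to line. Put $\Lambda=\Lambda(m,\delta)$, $\theta=\eta/4$, $d=m^2/\delta^2$, $\tau=\theta/d$, $r=2m/\theta$, and

$$c(p)=\inf_x\{u(x)+\theta\|x\|^2-\langle p,x\rangle\}=-e_{2\theta}(u^*)(p).$$

For $\|p\|\le m$ the infimum can be restricted to $\|x\|\le r$. So on that ball of slopes the concave function $c$ is $r$-Lipschitz, and $u(0)-m^2/\theta\le c\le u(0)$. Define

$$\ell_p(z)=\langle p,z\rangle+c(p)-\tau\,\#p,\qquad M(x)=\sup_{p\in\Lambda}\ell_p(x),\qquad v(z)=c(0)+2\theta j(z).$$

On $X$ we have

$$\max\{M,v\}\le u+2\theta\|\cdot\|^2,\qquad u(0)-m^2/\theta\le M\le u(0)+m\|\cdot\|.\tag{2}$$

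Moreover, $v(x)\ge M(x)$ when $\|x\|\ge r$.

*Step 1: few slopes are nearly active.* We claim that for $\|y\|\le r$ the set

$$\Lambda_y=\{p\in\Lambda:\ \ell_p(y)\ge M(y)-\tau/2\}$$

has at most $K$ elements, for a constant $K$.

By the sunflower lemma [9], any sufficiently large family of sets of size at most $d$ contains a prescribed number of sets with identical pairwise intersections. Apply this to the supports, and then the pigeonhole principle to the values on the common intersection. Given $t\in\mathbb N$, a sufficiently large $\Lambda_y$ thus contains points $p+w_1,\dots,p+w_t$, where $p\in\Lambda$, all $w_l\ne0$, and $p,w_1,\dots,w_t$ have disjoint supports. The mean $\bar w$ of the $w_l$ has norm at most $m/\sqrt t$. By concavity,

$$M(y)-\frac\tau2\le\langle p+\bar w,y\rangle+c(p+\bar w)-\tau(\#p+1)\le M(y)+\frac{2rm}{\sqrt t}-\tau .$$

This bounds $t$ and proves the claim. In particular, the supremum $M(y)$ is attained.

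*Step 2: a weighted exponential sum.* Let $\delta'=\tau/(8m\sqrt d)$ and $Q=\Lambda(r,\delta')$. Choose $\beta>0$ so that at most $\beta^{-2}$ points of $Q$ share a support. For $y\in Q$ and $p\in\Lambda$ put

$$\rho_y(z)=\beta e^{-j(z)}\prod_{i\in\operatorname{supp}y}z_i,\qquad \chi_{y,p}=\max\Big\{0,\ 1-\frac2\tau\big(M(y)-\ell_p(y)\big)\Big\}.$$

Then $0\le\chi_{y,p}\le1$, and for each $y$ at most $K$ of these numbers are nonzero. Also

$$\sum_{y\in Q}|\rho_y(z)|^2\le|e^{-2j(z)}|\prod_i(1+|z_i|^2)\le e^{2\|\operatorname{Im}z\|^2}.\tag{3}$$

Hence, for each $L>0$, the functions

$$F=e^{Lv}+\sum_{y\in Q}\rho_y^2\sum_{p\in\Lambda}\chi_{y,p}e^{L\ell_p},\qquad B=M(0)+\sum_{y\in Q}\rho_y^2\,\big(M(y)-M(0)\big)$$

are entire. We claim that

$$e^{LM(x)}\le C\,F(x)\qquad(x\in X).\tag{4}$$

For $\|x\|\ge r$, the term $e^{Lv}$ suffices. For $\|x\|\le r$, take $y=[x]_{\delta'}$ and $p$ with $\ell_p(x)=M(x)$. All slopes in $\Lambda$ have $\ell_1$ norm at most $m\sqrt d$, so $M(y)-\ell_p(y)\le\tau/4$ and $\chi_{y,p}\ge1/2$. Furthermore, $\rho_y(x)^2$ is bounded below by a positive constant, since $|x_i|\ge\delta'$ on $\operatorname{supp}y$ and $\#y\le(r/\delta')^2$. This proves (4).

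*Step 3: second derivatives.* Let primes denote derivatives in a fixed unit direction at a point of $X$. Cauchy's estimates and (3) give

$$\sum_y\big((\rho_y')^2+|\rho_y\rho_y''|\big)\le C.$$

In particular $|B''|\le C$. Let $\zeta$ be the value of $F'/F$ at the point, so that $F(\log F)''=F''-2\zeta F'+\zeta^2F$ there. The term $e^{Lv}$ makes a nonnegative contribution to the right side, as $v$ is convex. The term $\rho_y^2e^{L\ell_p}$ contributes

$$e^{L\ell_p}\Big[\big((L\ell_p'-\zeta)\rho_y+2\rho_y'\big)^2+2\rho_y\rho_y''-2(\rho_y')^2\Big].$$

Discarding the first square, summing, and using (4), we get $(\log F)''\ge-C$. The constant does not depend on $L$.

*Step 4: order.* The weights $\chi_{y,p}$ may decrease when $u$ increases. We show that a fixed multiple of $B$ compensates for this. Let $u\le\tilde u$, with $\tilde u-u\le\Delta$ on the ball of radius $r$. Then $v\le\tilde v$, $\ell_p\le\tilde\ell_p$, $0\le\tilde M-M\le\Delta$, and

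$$\tilde\chi_{y,p}\ge\chi_{y,p}-\tfrac2\tau\big(\tilde M(y)-M(y)\big).$$

Fix $x$, and let $D=\sum_y\rho_y(x)^2(\tilde M(y)-M(y))$. By (3), $0\le D\le\Delta$ and $\tilde B(x)-B(x)\ge D$. Keeping only the pairs with $\chi_{y,p}>0$ and using (4), we obtain

$$\tilde F(x)\ge F(x)-\frac{2K}{\tau}De^{LM(x)}\ge(1-C_0D)F(x)$$

for a constant $C_0$. If $\Delta\le1/(2C_0)$, it follows that

$$\log\tilde F+2C_0\tilde B\ge\log F+2C_0B.$$

For arbitrary $u\le\tilde u$, the same inequality follows by dividing the segment from $u$ to $\tilde u$ into sufficiently short steps.

Adding $t\in\mathbb R$ to $u$ adds $(L+2C_0)t$ to $\log F+2C_0B$. So for $N>2C_0$ we take $L=N-2C_0$ and define

$$V=\frac1N\big(\log F+2C_0B+C_1j\big).$$

By Step 3, a suitable constant $C_1\ge1$ makes $V$ convex. The map $u\mapsto V$ is topical and symmetric, and $E=Fe^{2C_0B+C_1j}$ is entire.

*Step 5: the bounds.* We may assume $u(0)=0$. Then $|u|\le m\|\cdot\|$, and $|B(z)|\le C$ for $\|\operatorname{Im}z\|\le1$. For such $z$, with $x=\operatorname{Re}z$, (2) and (3) give

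$$\log|E(z)|\le N\big(u(x)+2\theta\|x\|^2\big)+C(1+\|x\|^2).$$

By (4) and (2),

$$NV\ge LM+C_1j-C\ge NM-C.$$

Finally, $M(x)\ge\langle p,x\rangle-u^*(p)-\theta$ for $p\in\Lambda$. So (a) and (b) hold for large $N$.

*Step 6: convergence.* If $u_k\to u$ in the Mosco sense, then $c_k\Rightarrow c$. Fix $y\in Q$. We claim that the union of the finite sets $\Lambda_y^k$ is finite. Otherwise there are distinct $p_l\in\Lambda_y^{k_l}$, with $k_l\to\infty$, converging weakly to some $p\in\Lambda$. Eventually $p_l$ agrees with $p$ on $\operatorname{supp}p$, so $\#p_l\ge\#p+1$. Concavity gives

$$\ell^{k_l}_{p_l}(y)\le\ell_p^{k_l}(y)+\langle y+\nabla c_{k_l}(p),p_l-p\rangle-\tau\le M_{k_l}(y)-\tau+o(1),$$

a contradiction.

Consequently $M_k(y)\to M(y)$, and for each $y$ the inner sums in $F_k$ converge in the sense of $\Rightarrow$. Their values and gradients at a given $x$ are bounded uniformly in $y$ and $k$. We have $\sum_y\rho_y(x)^2\le1$, and differentiating the product that defines $\rho_y^2$ gives

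$$\sum_y|\partial_i(\rho_y^2)(x)|\le4|x_i|.$$

Dominated convergence, first in $y$ and then in $i$, yields $F_k\Rightarrow F$ and $B_k\Rightarrow B$. This proves (c). □

The second lemma accounts for the error made in rounding a slope. It uses the known relation between Rademacher sums and interpolation between $\ell_1$ and $\ell_2$ [15, 17]. We prove the estimate that we need.

**Lemma 2.6.** *There are norms $\nu_n\le4\|\cdot\|$ on $X$ tending pointwise to $0$, and constants $\gamma_n>0$, with the following property. For all $n\ge1$ and $t>0$ there is an entire function $\Psi_{n,t}$, positive and log-convex on $X$ and invariant under signed permutations, such that*

$$\log|\Psi_{n,t}(z)|\le t\nu_n(\operatorname{Re}z)+4t\|\operatorname{Im}z\|,$$

$$\Psi_{n,t}(x)\ge\gamma_ne^{\langle w,x\rangle}\quad\text{if }x,w\in X,\ \|w\|\le t,\ \|w\|_\infty\le t/\sqrt n .$$

**Proof.** Let $\epsilon_i$ be independent uniform random signs, and put

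$$S(z)=\sum_i\epsilon_iz_i,\qquad \Pi(z)=(16/n)^n\,\mathbb E\,S(z)^{2n},\qquad \nu_n(x)=\Pi(x)^{1/(2n)}.$$

Khintchine's inequality gives $\mathbb E S(x)^{2n}\le(2n-1)!!\,\|x\|^{2n}\le n^n\|x\|^{2n}$. So $\Pi$ is a continuous polynomial and $\nu_n\le4\|\cdot\|$. Also $\nu_n\le4n^{-1/2}\|\cdot\|_1$, so $\nu_n\to0$ pointwise by density. The monomials of $\Pi$ have even exponents and nonnegative coefficients. Hence, with $|z|=(|z_i|)_i$,

$$|\Pi(z)|^{1/(2n)}\le\nu_n(|z|)\le\nu_n(\operatorname{Re}z)+4\|\operatorname{Im}z\|.\tag{5}$$

Let $\|w\|\le1$ and $\|w\|_\infty\le n^{-1/2}$, and let $x$ have finite support. The Riesz product $Z=\prod_{i\in\operatorname{supp}x}(1+\sqrt n\,w_i\epsilon_i)$ satisfies $Z\ge0$, $\mathbb EZ=1$ and $\mathbb EZ^2\le e^n$. The Jensen and Cauchy–Schwarz inequalities give

$$\sqrt n\,\langle w,x\rangle=\mathbb E[S(x)Z]\le\big(\mathbb E[|S(x)|^nZ]\big)^{1/n}\le\sqrt e\,\big(\mathbb ES(x)^{2n}\big)^{1/(2n)}.$$

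By density, for these $w$ and all $x\in X$,

$$\langle w,x\rangle\le\nu_n(x)/2.\tag{6}$$

Now consider

$$\Phi_0(\xi)=\sum_{l\ge0}\frac{\xi^{2nl}}{(2nl+1)!}=\frac1{2n\xi}\sum_{\omega^{2n}=1}\omega^{-1}e^{\omega\xi}.$$

As $\xi\to+\infty$, the function $2n\xi e^{-\xi}\Phi_0(\xi)-1$ and its derivatives decay exponentially. So $(\log\Phi_0)''=\xi^{-2}+o(\xi^{-2})$ is positive beyond some $\xi_0$. The series shows that $\Phi_0'\le\xi\Phi_0''$ for $\xi\ge0$. Thus $(\Phi_0')^2\le A_0\Phi_0''$ on $[0,\xi_0]$, where $A_0=\xi_0\Phi_0'(\xi_0)$.

It follows that $\Phi=(A_0+\Phi_0)/(A_0+1)$ is increasing and log-convex on $[0,\infty)$. It satisfies $\gamma_ne^{\xi/2}\le\Phi(\xi)\le e^\xi$ there, for some $\gamma_n>0$. The function $\Psi_{n,t}=\Phi(t\nu_n)$ is log-convex, and it is an everywhere convergent power series in $\Pi$ with nonnegative coefficients. The two bounds follow from (5) and (6). □

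### 2.4. Proof of Proposition 2.1

We define $Rg$ by an implicit equation with increasingly steep terms, a method that goes back to Kurzweil [16]. Adding a small seminorm and a decreasing bonus to affine minorants adapts an idea from the separable theory [7, 14].

Let $\alpha=\varepsilon/5$. Fix a sequence $0<\kappa_n\le\min\{1,\alpha,a/16\}$ that takes arbitrarily small values, each infinitely often. Put $\delta_n=\kappa_n/n^3$ and $W_n=\{x:\|x\|_1\le n\}$.

For $g\in\mathcal C[a,b]$, let $u_n$ be the supremum of the affine functions $\ell$ with slope of norm at most $n$ such that

$$\ell\le g\ \text{ on }W_n,\qquad \ell\le g+\alpha-3\kappa_n\|\cdot\|^2\ \text{ on }X.\tag{7}$$

Both right sides are strongly convex, hence bounded below. So $u_n$ is finite, convex and $n$-Lipschitz. The map $g\mapsto u_n$ is topical and symmetric.

Apply Lemma 2.5 with $m=n$ and $\delta=\eta=\delta_n$. Choose $N=N_n$, independently of $g$, so large that also $2^{-n}\gamma_n\ge e^{-N_n/n^2}$. Let $E_n$ be the entire function assigned to $u_n$, and put

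$$H_n(z,t)=2^{-n}E_n(z)\,\Psi_{n,N_n\kappa_n}(z)\,e^{N_n(\alpha/n-t)},\qquad H=\sum_{n\ge1}H_n.$$

Each $H_n$ is log-convex on $X\times\mathbb R$. So $H:X\times\mathbb R\to(0,\infty]$ is convex and nonincreasing in $t$. Define

$$Rg(x)=\inf\{t:\ H(x,t)\le1\}.$$

This function is convex, and the map $R$ is topical and symmetric.

*Upper bound.* For $\|\operatorname{Im}z\|\le1$, the two lemmas give

$$N_n^{-1}\log|2^nH_n(z,t)|\le\psi_n(\operatorname{Re}z)+4\|\operatorname{Im}z\|-\operatorname{Re}t,\tag{8}$$

where

$$\psi_n=u_n+\delta_n(1+\|\cdot\|^2)+\kappa_n\nu_n+\alpha/n.$$

Since $\nu_n\le2(1+\|\cdot\|^2)$, (7) yields $\psi_n\le g+2\alpha+3\kappa_n\le g+\varepsilon$. Hence $H(x,g(x)+\varepsilon)\le1$, and $Rg\le g+\varepsilon$.

*Strict lower bound.* Fix $x$, and let $q=\nabla g(x)$. Choose a value $\kappa$ of the sequence with $\kappa(1+8\|x\|^2)\le\alpha$. Take $n>\max\{\|q\|,3/\alpha\}$ with $\kappa_n=\kappa$, so large that $p=[q]_{\delta_n}$ satisfies $\|q-p\|\le\kappa$. Then $p\in\Lambda(n,\delta_n)$.

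We check that $\ell=\langle p,\cdot\rangle-g^*(q)-n^{-2}$ satisfies (7). By strong convexity,

$$g(y)\ge\langle q,y\rangle-g^*(q)+\tfrac a2\|y-x\|^2.$$

On $W_n$ we have $|\langle p-q,y\rangle|\le n\delta_n\le n^{-2}$, which gives the first condition. The second follows from

$$\langle p-q,y\rangle+3\kappa\|y\|^2\le\kappa+4\kappa\|y\|^2\le\alpha+\tfrac a2\|y-x\|^2.$$

Therefore $u_n^*(p)\le g^*(q)+n^{-2}$. Now use Lemma 2.5(b), and Lemma 2.6 with $w=N_n(q-p)$:

$$N_n^{-1}\log H_n(x,t)\ge\langle q,x\rangle-g^*(q)-\frac3{n^2}+\frac\alpha n-t=g(x)-t+\frac\alpha n-\frac3{n^2}.$$

As $n>3/\alpha$, this proves $Rg(x)>g(x)$.

*Analyticity.* Fix $x_0$, and let $t_0=Rg(x_0)>g(x_0)$. Given $\varrho\in(0,1)$, choose a finitely supported $y$ with $\|y-x_0\|\le\varrho^2$. Every $x$ with $\|x-x_0\|\le\varrho^2$ can be written as $(1-\varrho)y+\varrho x'$ with $\|x'-x_0\|\le3\varrho$. For large $n$ we have $y\in W_n$, so (7) gives

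$$u_n(x)\le(1-\varrho)g(y)+\varrho(g(x')+\alpha).$$

Also $\nu_n(x)\le\nu_n(x_0)+4\varrho^2$. Hence

$$\psi_n(x)\le\sup_{\|x'-x_0\|\le3\varrho}g(x')+\varrho\alpha+4\varrho^2+o(1)\qquad(n\to\infty),\tag{9}$$

where the $o(1)$ term is uniform in these $x$ and independent of $g$.

Taking $\varrho$ small, we see from (8) and (9) that $|H_n|\le2^{-n}$ on a fixed complex neighborhood of $(x_0,t_0)$ for all large $n$. So $H$ is holomorphic there, $H(x_0,t_0)=1$, and

$$\partial_tH(x_0,t_0)=-\sum_nN_nH_n(x_0,t_0)<0.$$

By the implicit function theorem and monotonicity in $t$, $Rg$ is analytic near $x_0$.

*Convergence.* Let $g_k\Rightarrow g$ in $\mathcal C[a,b]$, and fix $n$. By (7),

$$u_n^*=\max\big\{(g+\iota_{W_n})^*,\ (g-6\kappa_nj)^*-\alpha\big\}+\iota_{\{\|p\|\le n\}}.$$

The set $W_n$ is closed, convex and bounded. So the functions $g_k+\iota_{W_n}$ Mosco converge to $g+\iota_{W_n}$. Their conjugates then Mosco converge and, being equi-Lipschitz, also converge pointwise. By (C), $(g_k-6\kappa_nj)^*\Rightarrow(g-6\kappa_nj)^*$. Simultaneous pointwise and Mosco convergence survives taking a maximum and adding the indicator of a closed ball. Hence $u_n^k\to u_n$ in the Mosco sense, and Lemma 2.5(c) gives $H_n^k\Rightarrow H_n$.

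The $g_k$ are equi-Lipschitz near $x_0$. So in (9) the same $\varrho$ and the same threshold for $n$ serve all large $k$. The finitely many remaining terms $H_n^k$ are uniformly bounded near $(x_0,t_0)$, by (8) and $\psi_n^k\le g_k+\varepsilon$. Thus, for large $k$, the $H^k$ are holomorphic and uniformly bounded on a fixed neighborhood of $(x_0,t_0)$. By Cauchy's estimates, they converge to $H$ together with their gradients at real points near $(x_0,t_0)$, and these gradients are equicontinuous.

Since $\partial_tH(x_0,t_0)<0$, it follows that $Rg_k(x_0)\to t_0$ and

$$\nabla Rg_k(x_0)=-\frac{\nabla_xH^k}{\partial_tH^k}\big(x_0,Rg_k(x_0)\big)\to\nabla Rg(x_0).$$

The implicit function theorem applies with radii independent of large $k$, so the $Rg_k$ are equi-analytic. □

### 2.5. Necessity of the restrictions

In finite dimensions, one gets (a)–(d) of Theorem 2.3 with $\mu=\lambda$ and full orthogonal invariance by a simpler route. It suffices to convolve $(s_\lambda f+j)^*-j/2$, which changes sign when $f$ is conjugated, with a narrow centered isotropic Gaussian. For infinite-dimensional $X$, both improvements are impossible.

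**Example 2.7 (one cannot take $\mu=\lambda$).** Let $f$ be the indicator of $\{x:x_i\le0\text{ for all }i\}$. Then $s_\lambda f(x)=\lambda j(x)+(\lambda^{-1}-\lambda)j(x^+)$, where $x^+$ is the coordinatewise positive part. Suppose that $G\in\mathcal C_\lambda$ and that $G-s_\lambda f$ is bounded. Put $\psi=(G-\lambda j)/(\lambda^{-1}-\lambda)$.

The convex functions $\psi$ and $j-\psi$ are bounded above on rays with directions $-e_i$ and $e_i$, respectively. So $\partial_i\psi(x)\ge\max\{0,x_i\}$, and for $t>0$,

$$\sup_i\|\nabla\psi(te_i)+\nabla\psi(-te_i)-2\nabla\psi(0)\|\ge\sup_i\big(t-2\partial_i\psi(0)\big)\ge t.$$

Thus $G$ is not twice Fréchet differentiable at $0$.

**Example 2.8 (one cannot allow all orthogonal maps).** Rearrangement-invariant functions on $L^2$ often lack a second Fréchet derivative, as is familiar in mean-field theory [6]. We use this phenomenon. Write $X=L^2(0,1)\oplus X'$, and let $f$ be the $L^1$ norm of the first component. Let $G$ be twice Fréchet differentiable and invariant under all orthogonal maps that fix $f$, and restrict it to $L^2(0,1)$.

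Suppose $x$ takes distinct values $x_1,x_2,x_3$ on the three thirds of $(0,1)$. By invariance, $\nabla G(x)$ takes constant values $\xi_1,\xi_2,\xi_3$ on them. Let $h_k$ be the characteristic function of an interval of length $t$ in the $k$th third. Exchanging two such intervals shows that, as $t\searrow0$,

$$\nabla^2G(x)(h_k-h_l)=\frac{\xi_k-\xi_l}{x_k-x_l}(h_k-h_l)+o(\sqrt t).$$

Summing cyclically, we find that the three quotients coincide. So $\nabla G(x)$ is a linear combination of $x$ and $1$. Hence $G$ is constant on the circle of functions that are constant on each third and have mean $0$ and norm $1$. Since $f$ is not constant on this circle, such functions $G$ cannot converge to $f$ pointwise.

Nor can the Hessians always be uniformly continuous on bounded sets. Vanderwerff [18] gave a norm on Hilbert space that cannot be approximated uniformly on bounded sets by functions with uniformly continuous second derivative.

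## 3. The case of saddle functions

### 3.1. Preliminaries

Let $X,Y$ be Hilbert spaces with fixed orthonormal bases, and use their union as the basis of $X\times Y$. Then $J(x,y)=(x,-y)$ is a signed permutation. For a function $h$ that is convex in $x$ and concave in $y$, put

$$f_h(x,q)=\sup_y\{h(x,y)+\langle q,y\rangle\},\qquad \phi_h(p,y)=\sup_x\{\langle p,x\rangle-h(x,y)\}.$$

We use the conventions of [11, Section 3.1]. The function $h$ is *proper and closed* if $f_h$ and $\phi_h$ are mutually conjugate members of $\Gamma(X\times Y)$. Two such functions are equivalent if they have the same convex parent $f_h$. A finite continuous saddle function is the only member of its class. The saddle conjugate $h^*$ is the class determined by

$$f_{h^*}=\phi_h\circ J.\tag{10}$$

Goebel's smoothing of a proper closed $h$ is

$$S_\lambda h(x,y)=(1-\lambda^2)\inf_u\sup_v\Big\{h(u,v)+\frac{j(x-u)-j(y-v)}\lambda\Big\}+\lambda\big(j(x)-j(y)\big).$$

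By [11, Theorem 3.2],

$$S_\lambda h(x,y)=\sup_p\{\langle x,p\rangle-s_\lambda\phi_h(p,y)\}.\tag{11}$$

### 3.2. Smoothing of saddle functions

**Definition 3.1.** For a proper closed saddle function $h$, with $\sigma$ acting on $\Gamma(X\times Y)$, let

$$\Sigma h(x,y)=\sup_p\{\langle x,p\rangle-\sigma\phi_h(p,y)\}.$$

**Theorem 3.2.** *Let $0<\mu<\lambda<1$ and $\varepsilon>0$. For proper closed saddle functions, the following hold.*

*(a) $\Sigma h$ is analytic, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Its gradient is $\mu^{-1}$-Lipschitz.*

*(b) $|\Sigma h-S_\lambda h|\le\varepsilon$ on $X\times Y$, and $h_1\le h_2$ implies $\Sigma h_1\le\Sigma h_2$.*

*(c) $\phi_{\Sigma h}=\sigma\phi_h$ and $f_{\Sigma h}=\sigma f_h$.*

*(d) $(\Sigma h)^*=\Sigma(h^*)$.*

**Proof.** Put $G=\sigma\phi_h$. The supremum in Definition 3.1 is attained at the unique solution $p$ of $\nabla_pG(p,y)=x$. This solution is analytic in $(x,y)$ by the implicit function theorem. So $\Sigma h$ is analytic, and

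$$(x,w)=\nabla G(p,y)\iff(p,-w)=\nabla\Sigma h(x,y).$$

Take two such quadruples. The increment $\Delta(x,w)$ is the image of $\Delta(p,y)$ under an averaged Hessian of $G$, whose spectrum lies in $[\mu,1/\mu]$. Therefore

$$\|\Delta(p,y)\|^2+\|\Delta(x,w)\|^2\le(\mu+\mu^{-1})\big(\langle\Delta p,\Delta x\rangle+\langle\Delta y,\Delta w\rangle\big).$$

With $\zeta=\Delta(x,y)$ and $\omega=\Delta(p,w)$, this reads

$$\|\zeta\|^2+\|\omega\|^2\le(\mu+\mu^{-1})\langle\zeta,\omega\rangle.$$

The Cauchy–Schwarz inequality gives $\mu\|\zeta\|\le\|\omega\|\le\mu^{-1}\|\zeta\|$, and then $\langle\zeta,\omega\rangle\ge\mu\|\zeta\|^2$. This proves (a).

Part (b) follows from (11) and Theorem 2.3(c),(d). Biconjugation in $p$ gives $\phi_{\Sigma h}=G$. By Theorem 2.3(a),

$$f_{\Sigma h}(x,q)=\sup_{p,y}\{\langle x,p\rangle+\langle q,y\rangle-G(p,y)\}=G^*(x,q)=\sigma f_h(x,q),$$

which proves (c). Finally, (10), (c) and the symmetry of $\sigma$ give

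$$f_{(\Sigma h)^*}=(\sigma\phi_h)\circ J=\sigma(\phi_h\circ J)=\sigma f_{h^*}=f_{\Sigma(h^*)}.$$

Since $\Sigma(h^*)$ is finite and continuous, (d) follows. □

## 4. Applications

### 4.1. Dual problems in optimization

A function $f\in\Gamma(X\times Y)$ defines the primal problem of minimizing $f(\cdot,0)$ and the dual problem of maximizing $-f^*(0,\cdot)$. By Theorem 2.3(a), smoothing the two separately gives problems that are again dual. With perturbation parameters $(u,v)$, they are

$$\min_x\ \{\sigma f(x,u)-\langle v,x\rangle\},\qquad \max_y\ \{\langle u,y\rangle-\sigma(f^*)(v,y)\}.$$

They have equal values and unique solutions, characterized by $(v,y)=\nabla\sigma f(x,u)$. By Theorem 2.3(b) and the implicit function theorem, the value and both solutions are analytic in $(u,v)$.

If $f_1\le f\le f_2$ come from a relaxation and a restriction of the problem, the three smoothed optimal values are in the same order, by Theorem 2.3(d). If $f_k\to f$ in the Mosco sense, the smoothed primal and dual solutions converge in norm, by Theorem 2.3(f) and (C).

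### 4.2. Dual problems of calculus of variations

The dual of a Bolza problem with integrand $L\in\Gamma(X\times X)$ has integrand $\tilde L(p,w)=L^*(w,p)$. Use the same basis in both factors, so that exchanging the factors is a signed permutation. Theorem 2.3(a),(e) then gives

$$\widetilde{\sigma L}=\sigma\tilde L.$$

In particular, if $L=\tilde L$ is a self-dual Lagrangian in the sense of Ghoussoub [10], so is $\sigma L$. By Corollary 2.4, every self-dual Lagrangian on a Hilbert space is a pointwise and Mosco limit of analytic self-dual Lagrangians.

For any $L\in\Gamma(X\times X)$, the proof of Theorem 3.2(a) shows that the Hamiltonian $\sup_v\{\langle p,v\rangle-\sigma L(x,v)\}$ is analytic with Lipschitz gradient. The smoothed Hamiltonian system therefore has a global analytic flow.

## References

[1] H. Attouch: Variational Convergence for Functions and Operators, Pitman, Boston (1984).

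[2] D. Azagra: Global and fine approximation of convex functions, Proc. London Math. Soc. 107 (2013) 799–824.

[3] H. H. Bauschke, R. Goebel, Y. Lucet, X. Wang: The proximal average: basic theory, SIAM J. Optim. 19 (2008) 766–785.

[4] H. H. Bauschke, S. M. Moffat, X. Wang: Self-dual smooth approximations of convex functions via the proximal average, arXiv:1003.5866 (2010).

[5] V. Bible, R. J. Smith: Smooth and polyhedral approximation in Banach spaces, arXiv:1509.00369 (2015).

[6] R. Buckdahn, J. Li, S. Peng, C. Rainer: Mean-field stochastic differential equations and associated PDEs, Ann. Probab. 45 (2017) 824–878.

[7] R. Deville, V. Fonf, P. Hájek: Analytic and $C^k$ approximations of norms in separable Banach spaces, Studia Math. 120 (1996) 61–74.

[8] R. Deville, V. Fonf, P. Hájek: Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces, Israel J. Math. 105 (1998) 139–154.

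[9] P. Erdős, R. Rado: Intersection theorems for systems of sets, J. London Math. Soc. 35 (1960) 85–90.

[10] N. Ghoussoub: Self-dual Partial Differential Systems and Their Variational Principles, Springer, New York (2009).

[11] R. Goebel: Self-dual smoothing of convex and saddle functions, J. Convex Analysis 15 (2008) 179–190.

[12] R. Goebel: The proximal average for saddle functions and its symmetry properties with respect to partial and saddle conjugacy, J. Nonlinear Convex Anal. 11 (2010) 1–11.

[13] P. Hájek, M. Johanis: Smooth Analysis in Banach Spaces, De Gruyter, Berlin (2014).

[14] P. Hájek, J. Talponen: Smooth approximations of norms in separable Banach spaces, arXiv:1105.6046 (2011).

[15] P. Hitczenko: Domination inequality for martingale transforms of a Rademacher sequence, Israel J. Math. 84 (1993) 161–178.

[16] J. Kurzweil: On approximation in real Banach spaces, Studia Math. 14 (1954) 214–231.

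[17] S. J. Montgomery-Smith: The distribution of Rademacher sums, Proc. Amer. Math. Soc. 109 (1990) 517–522.

[18] J. Vanderwerff: Smooth approximations in Banach spaces, Proc. Amer. Math. Soc. 115 (1992) 113–120.

[19] X. Wang: Self-dual regularization of monotone operators via the resolvent average, SIAM J. Optim. 21 (2011) 438–462.

[20] Z. Wang: Whitney-type real-analytic approximation on Banach spaces I: the $C^0$ and $C^1$ cases, arXiv:2611.12181 (2026).
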